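# Intersections of Several Matroid Polyhedra, and the Number of Their Vertices

Claude

*Autonomous unpublished manuscript*

## I

The polyhedron of a matroid has only 0–1 vertices, and so has the intersection of two such polyhedra. These are two of the main theorems of Edmonds [8]. Directly after the second, he observes that a third matroid generally brings in many other vertices. We ask how many, for three matroids or for any number.

Something of the intersection theorem survives. For a fixed number of matroids, the number of vertices remains singly exponential in the number of elements. However, the base of the exponential grows exponentially with the number of matroids. Logarithmically many matroids give, on a logarithmic scale, as many vertices as any system of inequalities with 0–1 coefficients can have.

The examples come from comparator networks. Near a suitable point, a matroid polyhedron can carry out a sorting procedure, and the same elements can serve as comparators in all of the matroids at once.

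(1) Let $E$ be a set of $n$ elements. For $x\in\mathbb R_E$ and $A\subseteq E$, let $x(A)=\sum_{j\in A}x_j$, and let $\chi_A$ be the incidence vector of $A$. The *polyhedron* of a matroid on $E$, with rank function $r$, is
$$P=\{x\ge 0:\ x(A)\le r(A)\text{ for every }A\subseteq E\}.$$
Its vertices are the incidence vectors of the independent sets [8, (23)]. A *face* may have any dimension. Logarithms are to base 2.

(2) Let $V(n,k)$ be the largest number of vertices of $P_1\cap\dots\cap P_k$, where the $P_i$ are the polyhedra of $k$ matroids on $E$.

Free matroids give $V(n,k)\ge 2^n$. Adding isthmuses or free matroids shows that $V$ is non-decreasing in each argument. Direct sums give $V(n+n',k)\ge V(n,k)V(n',k)$. Hence there exists
$$\gamma_k=\lim_{n\to\infty} V(n,k)^{1/n}=\sup_n V(n,k)^{1/n}.$$
By [8, (45)], $V(n,1)=V(n,2)=2^n$.

(3) **Theorem.** *Let $n\ge2$ and $k\ge1$.*

*(a) $\log V(n,k)$ lies between two positive absolute constant multiples of $n\min(k,\log n)$.*

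*(b) Always $V(n,k)\le (k2^k)^n$. If $k\le\log n-3\log\log n$, then $V(n,k)\ge 2^{(k-4)n/2}$.*

*(c) $2^{(k-3)/2}\le\gamma_k\le k2^k$.*

*(d) Always $V(n,k)<e\cdot n!$. There are absolute constants $C,\delta>0$ such that $V(n,k)\ge(\delta n/\log^3n)^n$ whenever $k\ge C\log n$.*

Thus $O(\log n)$ matroids can give $(n!)^{1-o(1)}$ vertices, and at least $(1-o(1))\log n$ matroids are needed to do so.

(4) **Theorem.** *The lower bounds of* (3) *hold with transversal matroids, and also with matroids representable over any one prescribed field. Part* (a) *also holds with graphic matroids.*

(5) The situation is different for matroids defined by capacities on a laminar family, such as partition matroids. There $P_1\cap\dots\cap P_k$ is given by at most $3kn$ inequalities, so it has at most $\binom{3kn}{n}\le(3ek)^n$ vertices. The base is then only linear in $k$.

(Linial and Luria [14] showed, for the three partition matroids of Latin squares, that the fractional vertices far outnumber the integral ones. In polar form, the complexity of arbitrary 0–1 systems is the question of the facets of 0–1 polytopes. Bárány and Pór [3] obtained superexponentially many facets, and Castillo and Ferroni [6] almost factorially many. The question here is how few matroids such behaviour takes. Faces of single matroid polytopes are counted in [9]. We know of no earlier estimate of $V(n,k)$, for general matroids and $k\ge3$, which determines its dependence on $k$.)

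## II

(6) **Theorem.** *A polyhedron of the form $\{x\in\mathbb R_E:\ x\ge0,\ x(A)\le b_A\text{ for }A\in\mathcal A\}$ has at most $\sum_{m=0}^n n!/(n-m)!<e\cdot n!$ vertices.*

(This is the volume argument which Derks and Kuipers [7] use for cores of games. The sum is the number of sequences in Edmonds' description [8, (22)] of the vertices of one polymatroid.)

Proof: Consider the vertices whose support is a given set $F$ of $m$ elements. Each restricts to a vertex of
$$\{y\in\mathbb R_F:\ y(A\cap F)\le b_A\text{ for }A\in\mathcal A\}.$$
The normal cone there contains $m$ linearly independent 0–1 vectors. With the origin, they span a simplex of volume at least $1/m!$ in the unit cube. Normal cones at different vertices have disjoint interiors, so there are at most $m!$ such vertices. Now sum over $F$. ∎

(7) **Theorem.** $V(n,k)\le14^{kn}$.

Proof: A vertex of $P_1\cap\dots\cap P_k$ is the intersection of the smallest faces of the $P_i$ which contain it. So it suffices to show that a matroid polyhedron $P$ has at most $14^n$ non-empty faces.

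By [8, (41), (42)], the rank inequalities which are tight on a face can be replaced by equations on mutually disjoint sets. Hence every edge vector of $P$ has at most two non-zero entries, each $\pm1$.

Given a face, choose a vertex $v$ of it, and edge vectors at $v$ which form a basis for the directions in the face. Let $y$ be their sum. For small $\varepsilon>0$, the point $v+\varepsilon y$ is in the relative interior of the face, so $(v,y)$ determines the face. The signs of the $y_j$ are determined by $v$, and $\sum|y_j|\le2n$. The number of pairs $(v,y)$ is therefore at most $2^n\binom{3n}{n}\le 13.5^n$. ∎

(Recording a forest by its degrees is a device used by Postnikov [15].)

(8) Three matroids already give $\gamma_3>2$. Let $E$ be the disjoint union of sets $E_1,E_2,E_3$ of seven elements each. Let $J$ be independent in the $i$-th matroid when $|J-E_i|\le7$. Suppose $x$ has three 1's, three 0's and one $\frac12$ in each $E_i$. Then the three inequalities $x(E-E_i)\le7$ are tight, and they determine the three fractional coordinates. This gives $140^3>2^{21}$ vertices.

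## III

The base 14 in (7) can be brought down to $2+o(1)$, for large $k$, by means of the following known results. Only the upper bounds in (3b) and (3c) depend on them.

(9) For $0<\rho<N$, let $\Delta(\rho,N)=\{y\in[0,1]^N:\sum y_j=\rho\}$. The *base polytope* of a matroid of rank $\rho$ on $N$ elements is the convex hull of the incidence vectors of its bases. It is a face of a subdivision of $\Delta(\rho,N)$ into base polytopes, namely the one obtained by lifting each vertex $\chi_A$ to height $\rho-r(A)$. (See Speyer [16].)

(10) **Theorem** (Berget and Fink [4], using Fink, Shaw and Speyer [10]; conjectured in [16]). *In a subdivision of $\Delta(\rho,N)$ into base polytopes, the number of interior faces of dimension $N-i$ is at most*
$$\binom{N-2i}{\rho-i}\binom{N-i-1}{i-1},$$
*read as zero unless $i\le\min(\rho,N-\rho)$.*

(11) It follows that *the polyhedron $P$ of a matroid on $m\ge1$ elements has at most $\binom mq2^{m-2q}$ faces of dimension $m-q$ which meet the open unit cube.*

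Proof: Given such a face $G$, choose $x$ in its relative interior and in the open cube. Let $\rho=\lfloor\sum x_j\rfloor+1$. Adjoin two isthmuses to the matroid and truncate to rank $\rho$. The resulting base polytope is the section of $P\times[0,1]^2$ by the hyperplane $\sum y_j=\rho$.

Let $G'$ be the section of $G\times[0,1]^2$ by this hyperplane. It contains $(x,\eta,\eta)$, where $\eta=(\rho-\sum x_j)/2\in(0,\frac12]$. That point lies in the open cube, and in the relative interior of $G\times[0,1]^2$. Hence $G'$ is an interior face in the subdivision (9), its dimension is $(m+2)-(q+1)$, and $(\rho,G')$ determines $G$.

By (10), the number of faces $G$ is zero if $2q>m$, and otherwise is at most
$$\sum_\rho\binom{m-2q}{\rho-q-1}\binom{m-q}{q}\le\binom mq2^{m-2q}.\qquad∎$$

(12) **Theorem.** $V(n,k)\le(k2^k)^n$.

Proof: We may assume $k\ge2$. Consider the vertices which are fractional exactly on a given set $F$ of $m\ge1$ elements, and which have given 0–1 values elsewhere. Fixing those values turns each $P_i$ into the polyhedron $P_i'$ of a minor on $F$. Each vertex under consideration becomes a vertex $x$ of $\bigcap P_i'$ in the open cube.

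Since $x>0$, each $P_i'$ has dimension $m$, and its normal cone $C_i$ at $x$ is pointed. Since $x$ is a vertex, $C_1+\dots+C_k$ has dimension $m$. Choose $c$ in this sum, outside all of the finitely many proper subspaces which are spanned by faces of the $C_i$. Take a vertex of the pointed polyhedron
$$\{(c_1,\dots,c_k):\ c_i\in C_i,\ c_1+\dots+c_k=c\},$$
and let $C_i'$ be the smallest face of $C_i$ containing $c_i$. Because we took a vertex, the linear spans of the $C_i'$ form a direct sum. By the choice of $c$, that sum is $\mathbb R_F$.

Let $G_i$ be the face of $P_i'$ whose normal cone is $C_i'$. The $G_i$ contain $x$, they have no other common point, and their codimensions $q_i$ add up to $m$. By (11), the number of vertices under consideration is at most
$$\sum_{q_1+\dots+q_k=m}\ \prod_i\binom m{q_i}2^{m-2q_i}=\binom{km}{m}2^{(k-2)m}\le(ek2^{k-2})^m.$$
The last bound also holds for $m=0$. Summing over $F$ and over the 0–1 values, we get
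$$V(n,k)\le(2+ek2^{k-2})^n\le(k2^k)^n.\qquad∎$$

## IV

We turn to the examples.

(13) For a directed graph $G$ with node set $N$, let $Z(G)$ be the cone of those $z\in\mathbb R_N$ which come from a non-negative flow on the arcs, $z_j$ being the flow leaving $j$ less the flow entering $j$. By Gale's theorem [11], $z\in Z(G)$ iff $z(N)=0$ and $z(Y)\le0$ for every $Y\subseteq N$ which no arc leaves.

(14) Call $p\in\mathbb R_N$ a *potential* if $p_u\le p_v$ for every arc $(u,v)$. Call the arc *tight* if $p_u=p_v$. If $z$ comes from the flow $\varphi\ge0$, then
$$p\cdot z=\sum_{(u,v)}\varphi_{uv}(p_u-p_v)\le0,$$
with equality iff $\varphi$ vanishes off the tight arcs.

Suppose the tight arcs form a spanning forest, disregarding directions. Then $z\in Z(G)$ and $p\cdot z=0$ imply $z(T)=0$ for each tree $T$ of the forest. Conversely, a vector $z$ satisfying these equations comes from a unique real-valued flow on the forest. In that flow an arc carries $z(Y)$, where $Y$ is the part of its tree on the side of its tail.

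(15) A *comparator network* of *width* $d$ and *depth* $h$ acts on numbers held on $d$ wires, in $h$ rounds. In each round some disjoint pairs of wires are compared. A designated wire of each pair receives the smaller number, and the other receives the larger. The remaining wires are idle. We always take $d$ to be even.

The *outcome* of an input of $d$ distinct numbers records, for each comparison, which wire supplied the smaller number. Let $R$ be the number of different outcomes.

(16) The *butterfly* of depth $h$ has as wires the $d=2^h$ binary words of length $h$. Round $l$ compares the words which differ only in digit $l$, and gives the smaller number to the word having 0 there. *For the butterfly, $R=2^{hd/2}$.*

To see this, prescribe the results of all $hd/2$ comparisons arbitrarily. That routes each input to a final word. Let the input be that word, read as a binary number with the first digit most significant. Two inputs which meet in round $l$ have final words which first differ in digit $l$. So every comparison does what was prescribed.

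(17) A network which sorts every input has $R=d!$. Ajtai, Komlós and Szemerédi [1] proved that such networks exist with depth $O(\log d)$.

(18) To a network we associate a directed graph $G$, with a sign $\sigma(v)=\pm1$ on each node $v$. For $0\le l\le h$, *level* $l$ consists of a node $(l,a)$ for each wire $a$. In addition, each node $(0,a)$ has a first and a second *leaf*.

The signs are as follows.

- In level 0, half of the nodes are positive. The leaves of $(0,a)$ have the sign opposite to that of $(0,a)$.
- For $l\ge1$, the node $(l,a)$ is positive if $a$ receives the smaller number in round $l$, and negative if it receives the larger. Half of the idle wires are given each sign.

Thus every level, and each of the two sets of leaves, has $d/2$ nodes of each sign.

The *predecessor* of a leaf is its node $(0,a)$. For $l\ge1$, the predecessors of $(l,a)$ are $(l-1,a)$ and, if $a$ is compared with $a'$ in round $l$, also $(l-1,a')$. Join each node $v$ to each of its predecessors by an arc. Direct the arc away from $v$ if $v$ is positive, and toward $v$ if $v$ is negative.

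(19) *At most three arcs leave any node of $G$, and $G$ has no directed circuit.*

A node has at most one arc directed to the next level, and at most two other arcs, which join it to its predecessors or its leaves. A circuit contains no leaf. At a node of highest level on a circuit, both arcs of the circuit join it to predecessors, so both leave it or both enter it.

(20) For each outcome $\omega$, fix an input which produces it. Let $p^\omega$ assign to $(l,a)$ the number on wire $a$ after round $l$, and to the leaves of $(0,a)$ the input on wire $a$.

Then $p^\omega$ is a potential. Its tight arcs join each node outside level 0 to the one predecessor whose number it receives, its *parent*. They form a spanning forest, the *forest of $\omega$*. Each of its $d$ trees consists of a node of level 0, the two leaves of that node, and a path having one node in each of the levels $1,\dots,h$. Different outcomes have different forests, all with the same number of arcs.

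(21) **Theorem.** *Let $z_v=\sigma(v)t_v$, where $t>0$. Suppose that for each tree $T$ of the forest of $\omega$:*

*(a) $z(T)=0$; and*

*(b) for $1\le l<h$, the value of $t$ at the node of $T$ in level $l$ exceeds the sum of its values at the nodes of $T$ in higher levels.*

*Then $z\in Z(G)$ and $p^\omega\cdot z=0$, while $p^{\omega'}\cdot z<0$ for every outcome $\omega'\neq\omega$.*

Proof: Let $Y_v$ consist of $v$ and its descendants. In the flow of (14), the arc between $v$ and its parent carries
$$\sigma(v)\,z(Y_v)\ \ge\ t_v-t(Y_v-\{v\})\ >\ 0.$$
So $z$ comes from a flow which is positive on the forest of $\omega$ and zero elsewhere. Some arc of that forest is not tight for $p^{\omega'}$. Now apply (14). ∎

(Goemans [12] used sorting networks to describe the permutahedron as a projection of a small polyhedron. Geometrically decreasing quantities were used to make flows simulate circuits by Goldschlager, Shaw and Staples [13].)

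## V

In (21), the values on level 0 are what the outcome determines, and the other nodes merely have to be of the right sizes. We now let the level 0 of one copy of $G$ serve in the other roles for later copies.

(22) Fix a network of width $d$ and depth $h\ge2$, having $R$ outcomes. Let $G$ be its graph, and let $G^0$ be the subgraph on level 0 and the leaves. We regard $G^0$ as the graph of the network of depth zero, which has one outcome.

Let $k=h+3$. Let $S$ be an integer such that, with $g=\lceil\log S\rceil$, we have $S>1+g+2h$.

Let $E$ be the disjoint union of sets $L(s,m)$, where $0\le s<S$ and $m$ is a residue modulo $k$. Each $L(s,m)$ has $d$ elements, half with sign $\sigma=+1$ and half with sign $\sigma=-1$. Its elements are said to have *scale* $s$. Thus $|E|=kdS$.

We place some directed graphs, called *pieces*, on $E$, and give each a residue modulo $k$ as its *colour*.

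(23) For each $s>g+2h$ and each residue $i$, place a copy of $G$, of colour $i$, by sign-preserving bijections as follows:

- level 0 goes to $L(s,i)$;
- the first leaves go to $L(s-1,i+1)$, and the second leaves to $L(s-1,i+2)$;
- level $l$ goes to $L(s-g-2l,\ i+2+l)$, for $1\le l\le h$.

For $1\le s\le g+2h$, place a copy of $G^0$, of colour $i$, by the first two rules.

(24) List the elements of scale 0 as $j_1,j_2,\dots,j_{kd}$, running through $L(0,0),\dots,L(0,k-1)$ in turn, with the signs alternating. For each $a<kd$, place a piece consisting of a single arc between $j_a$ and $j_{a+1}$, directed from the positive element to the negative one. Where $j_a\in L(0,m)$, give this piece colour $m$ if $a$ is odd, and colour $m+2$ if $a$ is even.

(25) *Pieces of the same colour $i$ are node-disjoint.*

In (23), the residues $i,i+1,\dots,i+2+h$ are distinct. So the second index of a set $L(\cdot,\cdot)$ determines its role in a piece of colour $i$, and the first index then determines the piece.

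In scale 0, the pieces (23) of colour $i$ use only $L(0,i+1)$ and $L(0,i+2)$. The arcs (24) of colour $i$ with $a$ odd are mutually disjoint and lie in $L(0,i)$. Those with $a$ even are mutually disjoint and lie in $L(0,i-2)\cup L(0,i-1)$. These five sets are distinct, since $k\ge5$.

(26) Let $G_i$ be the union of the pieces of colour $i$, and let $N_i$ be its node set. Let $K$ be the cone of all $z\in\mathbb R_E$ whose restriction to $N_i$ is in $Z(G_i)$ for every $i$. By (25), it is the same to require this piece by piece.

(27) **Theorem.** *The cone $K$ has at least $R^{\,k(S-1-g-2h)}$ extreme rays which are generated by vectors $z$ with $\sigma(j)z_j>0$ for every $j\in E$.*

Proof: There are $k(S-1-g-2h)$ copies of $G$. Let $\Omega$ be a choice of an outcome for each copy. For each piece (23), the chosen outcome $\omega$ gives an inequality $p^\omega\cdot z\le0$ which is valid on $K$. Let $K_\Omega$ be the face of $K$ on which all of these are equations.

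Write $z_j=\sigma(j)t_j$. By (14), every $z\in K_\Omega$ satisfies $z(T)=0$ for each tree $T$ of each chosen forest, and also for each single arc $T$ of (24).

The equations of the arcs (24) say that $t$ is constant on scale 0. An element $j$ of scale $s\ge1$ is the level-0 node of exactly one tree. The equation of that tree is
$$t_j=t_{j'}+t_{j''}+\sum_{l=1}^h\pm\,t_{v_l},$$
where $j'$ and $j''$ have scale $s-1$, and $v_l$ has scale $s-g-2l$. The sum is absent when $s\le g+2h$. These are all of the equations. Their solutions therefore form a line. Let $t^\Omega$ be the solution which equals 1 on scale 0, and let $z^\Omega$ correspond to it.

We claim that, for $j$ of scale $s$,
$$|2^{-s}t^\Omega_j-1|\le s\,2^{-g-1}\le\tfrac12 .$$
The second inequality holds because $s<S\le2^g$. The first holds for $s=0$. Suppose it holds for all smaller scales. Then $2^{-s}(t^\Omega_{j'}+t^\Omega_{j''})$ is within $(s-1)2^{-g-1}$ of 1, and
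$$2^{-s}\sum_l t^\Omega_{v_l}\le\tfrac32\,2^{-g}\sum_{l\ge1}4^{-l}=2^{-g-1}.$$
This proves the claim.

In particular $t^\Omega>0$. Also, in each tree of a copy of $G$,
$$\sum_{l'>l}t^\Omega_{v_{l'}}<\tfrac32\cdot\tfrac13\cdot2^{s-g-2l}\le t^\Omega_{v_l}.$$
Thus (21) applies to every piece (23). Each arc (24) carries a flow of 1. Hence $z^\Omega\in K_\Omega$.

On the other hand $-z^\Omega\notin K$, since it would need a negative flow on the arcs (24). So the face $K_\Omega$ is the ray generated by $z^\Omega$.

Finally, let $\Omega'$ choose $\omega'$ for some copy of $G$ where $\Omega$ chooses a different outcome. By (21), on that copy $p^{\omega'}\cdot z^\Omega<0$ and $p^{\omega'}\cdot z^{\Omega'}=0$. So the rays are distinct. ∎

(Letting each group of coordinates range over a fibre which depends on earlier groups is in the spirit of the deformed products of Amenta and Ziegler [2].)

## VI

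It remains to find $K$ in an intersection of matroid polyhedra. The *cone of a polytope $B$ at a point* $x^0\in B$ is the set of $y$ such that $x^0+\varepsilon y\in B$ for some $\varepsilon>0$. Its faces correspond to the faces of $B$ which contain $x^0$. The cone of an intersection is the intersection of the cones.

(28) Let $W$ be the set of negative elements of $E$. Let $W_i=W\cap N_i$ and $U_i=N_i-W$. For $u\in U_i$ and $w\in W_i$, write $u\to w$ if $G_i$ has a directed path from $u$ to $w$. Let $M_i$ be any matroid on $E$ such that

(a) the elements outside $N_i$ are isthmuses;

(b) $W_i$ is a basis of $N_i$; and

(c) for $u\in U_i$ and $w\in W_i$, the set $(W_i-\{w\})\cup\{u\}$ is independent iff $u\to w$.

On $N_i$ one may take the transversal matroid of the sets $\{w\}\cup\{u:u\to w\}$, $w\in W_i$. Or, over any field, one may represent the elements $w$ by the unit vectors, and each $u$ by the sum of the unit vectors of those $w$ for which $u\to w$.

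(29) **Theorem.** *Where $P_i$ is the polyhedron of $M_i$, the vertex $\chi_W$ of $P_1\cap\dots\cap P_k$ has at least $R^{\,k(S-1-g-2h)}$ neighbouring vertices.*

Proof: Let $B_i$ be the face of $P_i$ on which $x(N_i)=|W_i|$. It is the product of a cube and the base polytope of the restriction of $M_i$ to $N_i$.

By Brualdi's exchange theorem [5], for any basis $J$ of $N_i$ there is a bijection from $J-W_i$ to $W_i-J$ such that each matched pair $(u,w)$ makes $(W_i-\{w\})\cup\{u\}$ a basis. Hence the cone of that base polytope at $\chi_{W_i}$ is generated by the vectors $\chi_{\{u\}}-\chi_{\{w\}}$ with $u\to w$.

By the decomposition of a flow into paths, this cone is the part of $Z(G_i)$ on which $\sigma(j)z_j\ge0$ for all $j\in N_i$. The cube imposes the same sign conditions outside $N_i$.

So the cone of $\bigcap B_i$ at $\chi_W$ is the part of $K$ on which $\sigma(j)z_j\ge0$ for all $j$. The rays of (27) are extreme rays of it. They give distinct edges of $\bigcap B_i$ at $\chi_W$, and $\bigcap B_i$ is a face of $\bigcap P_i$. ∎

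(30) **Theorem.** *There are $k$ graphic matroids on $4|E|$ elements whose polyhedra intersect in a polytope having at least $R^{\,k(S-1-g-2h)}$ vertices.*

Proof: Replace each $j\in E$ by a *bundle* of four elements. For a vector $y$ on the new elements, let $z(y)\in\mathbb R_E$ be the vector of its sums over the bundles.

Let $H_i$ be the undirected graph whose nodes are those of $N_i$ and a root. For $j\in N_i$, the bundle of $j$ consists of one edge from $j$ to the head of each arc of $G_i$ leaving $j$, the remaining edges going from $j$ to the root. By (19), at least one goes to the root. Adjoin the elements of the other bundles as isthmuses, and let $P_i$ be the polyhedron of the resulting graphic matroid.

By [8, (8), (108), (109)], $P_i$ is given by $0\le x\le1$ and the conditions that the edges inside any set $X$ of two or more nodes of $H_i$ have sum at most $|X|-1$. Let $x^0$ be $\frac14$ on every element. There are two cases.

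- Suppose $X$ does not contain the root. Since $G_i$ has no directed circuit, some node of $X$ has none of its bundle inside $X$. Every other node has at most three edges of its bundle inside $X$. So the inequality is strict at $x^0$.
- Suppose $X$ consists of the root and $Y\subseteq N_i$. Then the inequality holds at $x^0$, and is tight iff no arc of $G_i$ leaves $Y$. In that event the edges inside $X$ are exactly the bundles of $Y$.

Let $B_i$ be the face of $P_i$ on which the inequality for $Y=N_i$ is tight. By (13), the cone of $B=\bigcap B_i$ at $x^0$ is $\{y:z(y)\in K\}$.

Hence, for each $\Omega$, the set $\{x\in B:\ z(x-x^0)\in K_\Omega\}$ is a face of $B$. The map $z(\cdot)$ is onto, so $z(x-x^0)$ is not identically zero on this face. The face therefore has a vertex $x$ for which $z(x-x^0)$ is a positive multiple of $z^\Omega$. Different $\Omega$ give different vertices, and they are vertices of $\bigcap P_i$. ∎

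## VII

(31) **Theorem.** *Suppose there is a network of even width $d$ and depth $h\ge2$ with $R$ outcomes. Let $k=h+3$. Then, for every $n\ge1$,*
$$\log V(n,k)\ \ge\ \frac{\log R}{d}\,\bigl(n-kd(2k+\log n)\bigr).$$
*The matroids may be taken transversal, or representable over any prescribed field. On $4n$ elements they may be taken graphic.*

Proof: We may assume that the right side is positive. Let $S=\lfloor n/(kd)\rfloor$. Then $g\le\log n$, and
$$k(S-1-g-2h)\ \ge\ \frac nd-k(2+g+2h)\ \ge\ \frac nd-k(2k+\log n)\ >\ 0.$$
Apply (29) or (30), and add isthmuses to make up the number of elements. ∎

We can now prove (3) and (4). The upper bounds are (6), (7) and (12).

(32) For (3c), let $k\ge5$, and use the butterfly of depth $k-3$. It has $(\log R)/d=(k-3)/2$. Letting $n$ tend to infinity in (31) gives $\gamma_k\ge2^{(k-3)/2}$. For $k<5$ this follows from $\gamma_k\ge2$.

(33) For (3b), we may assume $5\le k\le\log n-3\log\log n$. The same butterfly has $d=2^{k-3}\le n/(8\log^3n)$, so
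$$kd(2k+\log n)\le\frac{3n}{8\log n}.$$
Hence (31) gives
$$\log V(n,k)\ge\frac{(k-3)n}{2}-\frac{3n}{16}\ge\frac{(k-4)n}{2}.$$

(34) For (3a), let $k'$ be the smaller of $k$ and $\lfloor\log n-3\log\log n\rfloor$. For large $n$ we have $k'\ge\frac12\min(k,\log n)$. By (2) and (33),
$$\log V(n,k)\ge n\max\Bigl(1,\frac{k'-4}{2}\Bigr)\ge\frac{nk'}{6}.$$
For bounded $n$, the bound $V(n,k)\ge2^n$ suffices. For graphic matroids, argue in the same way with $\lfloor n/4\rfloor$ in place of $n$.

(35) For (3d), let $n$ be large, and let $d$ be the largest even integer not exceeding $n/\log^3n$. Use a sorting network (17). Then $h+3=O(\log n)$, and $(\log R)/d\ge\log(d/e)$. The term subtracted from $n$ in (31) is $O(n/\log n)$. Hence
$$\log V(n,h+3)\ge n\log n-3n\log\log n-O(n).$$
This gives (3d), bounded values of $n$ being covered by the choice of $\delta$.

## VIII

The order of magnitude can be found also for the integral polymatroids of [8, (35)].

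(36) **Theorem.** *Let $V(n,k,b)$ be the largest number of vertices of an intersection of $k$ integral polymatroids contained in $[0,b]^E$, where $n\ge2$, $k\ge1$, and $b$ is a positive integer. Then $\log V(n,k,b)$ lies between two positive absolute constant multiples of*
$$n\min(k+\log b,\ \log n).$$

Proof: Divide $[0,b]^E$ into $b^n$ unit cubes. Suppose that the cube with least corner $a$ meets an integral polymatroid $P$. Then $a\in P$. It follows from the definition [8, (3), (4)] that $\{x\in[0,1]^E:a+x\in P\}$ is an integral polymatroid, and hence a matroid polyhedron. Therefore $V(n,k,b)\le b^nV(n,k)$. With (6) and (7), this gives the upper bound.

For the lower bound, $V(n,k,b)\ge V(n,k)$. Also let $m=\min(b,n)$. On a set of $m$ elements, the function
$$f(A)=m+(m-1)+\dots+(m-|A|+1)$$
defines an integral polymatroid in $[0,m]^m$. By [8, (22)] it has at least $m!\ge m^{m/2}$ vertices. A product of $\lfloor n/m\rfloor$ copies gives $\log V(n,k,b)\ge\frac14n\log m$. Take the better of the two lower bounds. ∎

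(37) By (3c), $(\log\gamma_k)/k$ lies between $\frac12-o(1)$ and $1+o(1)$. We have not closed this factor of two. No other comparator network can improve the lower constant through (31), since a network of width $d$ and depth $h$ has at most $2^{hd/2}$ outcomes.

## References

1. Ajtai, M., Komlós, J. and Szemerédi, E., Sorting in $c\log n$ parallel steps, *Combinatorica*, 3 (1983), 1–19.
2. Amenta, N. and Ziegler, G.M., Deformed products and maximal shadows of polytopes, *Contemp. Math.*, 223 (1999), 57–90.
3. Bárány, I. and Pór, A., On 0-1 polytopes with many facets, *Adv. Math.*, 161 (2001), 209–228.
4. Berget, A. and Fink, A., The external activity complex of a pair of matroids, arXiv:2412.11759.
5. Brualdi, R.A., Comments on bases in dependence structures, *Bull. Austral. Math. Soc.*, 1 (1969), 161–167.
6. Castillo, F. and Ferroni, L., Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247.
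7. Derks, J. and Kuipers, J., On the number of extreme points of the core of a transferable utility game, *Chapters in Game Theory*, Kluwer, 2002, 83–97.
8. Edmonds, J., Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87; reprinted in *Lecture Notes in Comput. Sci.*, 2570 (2003), 11–26.
9. Ferroni, L. and Schröter, B., Face enumeration for split matroid polytopes, arXiv:2310.05487.
10. Fink, A., Shaw, K. and Speyer, D.E., The omega invariant of a matroid, arXiv:2411.19521.
11. Gale, D., A theorem on flows in networks, *Pacific J. Math.*, 7 (1957), 1073–1082.
12. Goemans, M.X., Smallest compact formulation for the permutahedron, *Math. Programming*, 153 (2015), 5–11.
13. Goldschlager, L.M., Shaw, R.A. and Staples, J., The maximum flow problem is log space complete for P, *Theoret. Comput. Sci.*, 21 (1982), 105–111.
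14. Linial, N. and Luria, Z., On the vertices of the $d$-dimensional Birkhoff polytope, *Discrete Comput. Geom.*, 51 (2014), 161–170.
15. Postnikov, A., Permutohedra, associahedra, and beyond, *Int. Math. Res. Not.*, (2009), 1026–1106.
16. Speyer, D.E., Tropical linear spaces, *SIAM J. Discrete Math.*, 22 (2008), 1527–1558.
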